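\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sg}{S_{\mathsf g}}

\begin{document}

\title{Near Zero Estimation Cost, Either Linear Control or Rare Pulses Are Asymptotically Optimal for the Witsenhausen Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian Witsenhausen counterexample with state variance $Q$ and noise variance $N$, a control of power $Q$ cancels the state and leaves nothing to estimate. We ask how much estimation cost must be paid to save a small amount $\delta$ of this power. For the vector-valued setup with non-causal encoder and causal decoder, we find this cost up to a factor $1+o(1)$, as $\delta\to0$ with $Q$ and $N$ fixed. If $Q/N\le(3+2\sqrt2)/4$, it is $\delta^2/(4Q)$ and the linear scheme attains it. Above this threshold it is $\delta^{\alpha}$ times an explicit logarithmic factor, where $\alpha=(4Q+N)^2/(16QN)>2$, and rare large pulses attain it. In the second regime, coordination coding asymptotically divides the cost of the best scalar strategy by $(\pi/2)^{Q/N-N/(16Q)}$. The genie-aided outer bound of Le Treust and Oechtering is asymptotically tight in both regimes. For blocks of fixed length $d$ with a non-causal decoder, the threshold and the exponent are the same, and for large $Q/N$ the constant is determined by the kissing number of $\R^d$.
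\end{abstract}

\section{Introduction}

When the agents of a control system observe different things, the action of one agent both moves the state and determines what the others can learn about it. Witsenhausen's counterexample \cite{W68} is the standard model of this conflict. A first controller spends power $P$ to reshape a Gaussian state of variance $Q$. A second controller observes the resulting internal state in Gaussian noise of variance $N$ and estimates it with mean square error $S$. An internal state with only two values can do better than every linear scheme.

The optimal trade-off between $P$ and $S$ is known only in part. Wu and Verd\'u \cite{WV11} derived properties of the optimal scalar controller from optimal transport. Grover, Park and Sahai \cite{GPS13} found the optimal weighted cost within a constant factor at every block length. More recently, Lu and Li \cite{LL26} determined when a linear scalar controller is optimal, which happens for all weights exactly when $Q\le N/4$. Quartz et al.\ \cite{QSDL26} certified the optimal value within $0.01\%$ at $Q=25N$ and power weight $1/25$. Zhao et al.\ \cite{ZLO25} studied the end $P\to0$ of the trade-off.

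In this work we study the other end. Le Treust and Oechtering \cite{LO21,LO24} compared Gaussian and two-point internal states in a vector-valued setup with a causal decoder. At $P=Q-\delta$, both choices have an estimation cost of order $\delta^2$. Is this the true order, and which internal state is best there? We show that the answer changes at $Q/N=(3+2\sqrt2)/4\approx1.457$. Up to this value the Gaussian internal state is asymptotically optimal. Beyond it, the optimal cost vanishes with a larger exponent that varies continuously with $Q/N$. We obtain the leading constant in both regimes, for the causal decoder and also for the original scalar problem. With a non-causal decoder and unbounded block length the situation is different, since zero estimation cost can then be approached at powers below $Q$ \cite{GS10,ZOL25}.

Our converse starts from the genie-aided outer bound of \cite{LO21}. Its value is known for Gaussian variables, and we evaluate it asymptotically over all distributions. Several ingredients have precedents. Lu and Li \cite{LL26} map a Gaussian tail to one distant point in order to disprove linear optimality. Quartz et al.\ \cite{QSDL26} add up pairwise constraints on the risks of one estimator, and replace groups of actions by their means. Such constraints and sparse priors are classical in statistics \cite{BL96,DJHS92}. Our weight function plays the role of the dual variable of rate-distortion theory \cite{B72}.

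\section{System Model}

The sequences $X_0^n\sim\mc N(0,Q\mathbb I)$ and $Z_1^n\sim\mc N(0,N\mathbb I)$ are independent, with $Q,N>0$ fixed. The internal state and the channel output are
\begin{equation}
X_1=X_0+U_1,\qquad Y_1=X_1+Z_1. \label{eq:model}
\end{equation}
Information is measured in nats, and $|\cdot|$ is the Euclidean norm. Between two functions, $\sim$ means that their ratio tends to one.

\begin{definition}
A control design of length $n$ consists of a stochastic encoder $X_0^n\mapsto U_1^n$ and a decoder $Y_1^n\mapsto U_2^n$. Its power cost is $\frac1n\E|U_1^n|^2$ and its estimation cost is $\frac1n\E|X_1^n-U_2^n|^2$. The decoder is causal if $U_{2,i}$ depends only on $Y_1^i$, for every $i$.
\end{definition}

Randomizing the decoder cannot lower a quadratic cost, so we take it to be deterministic.

\begin{definition}
We denote by $S(P)$ the infimum of the estimation cost over designs of any length with a causal decoder and power cost at most $P$. We denote by $S_d(P)$ the infimum over designs of length $d$ with an arbitrary decoder and power cost at most $P$.
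\end{definition}

Thus $S_1$ is the trade-off of the original scalar problem. The power constraint in \cite{LO21} is an equality. This makes no difference, because a known offset uses up any spare power.

\begin{theorem}\label{th:coding}
Let $(X_0,U_1,W_1,W_2)$ be independent of $Z_1$, with each of $W_1,W_2$ discrete or continuous, and let $U_2$ be a function of $(W_2,Y_1)$. Suppose that
\begin{equation}
I(W_1;Y_1|W_2)-I(W_1,W_2;X_0)\ge0. \label{eq:IC}
\end{equation}
Then the pair $\big(\E[U_1^2],\E[(X_1-U_2)^2]\big)$, if finite, is a limit of cost pairs of designs with a causal decoder.
\end{theorem}

This is the achievability part of \cite[Theorem 3]{LO24}. Next we recall the outer bound of \cite[Sec.~V-A]{LO21}, without requiring any variable to have a density.

\begin{definition}
The genie-aided cost $\Sg(P)$ is the infimum of $\E[(X_1-\E[X_1|W,Y_1])^2]$ over all $(X_0,U_1,W)$ independent of $Z_1$, with $W$ in a standard Borel space, such that $\E[U_1^2]\le P$ and
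\begin{equation}
I(U_1;Y_1|W,X_0)-I(W;X_0)\ge0. \label{eq:genie}
\end{equation}
\end{definition}

\begin{remark}\label{rem:genie}
We have $\Sg\le S$, and the bound persists if a genie reveals the past states to the decoder. Indeed, put $W^{(i)}=(X_0^{i-1},Y_1^{i-1})$. By the chain rule,
\[
\sum_{i=1}^n\Big[I(U_{1,i};Y_{1,i}|W^{(i)},X_{0,i})-I(W^{(i)};X_{0,i})\Big]=h(X_0^n,Y_1^n)-h(X_0^n)-h(Z_1^n)\ge0 .
\]
It suffices to draw $i$ uniformly and to take $W=(i,W^{(i)})$.
\end{remark}

For $P\le Q$, the linear scheme $U_1=-\sqrt{P/Q}\,X_0$ of \cite{W68} has estimation cost
\begin{equation}
S_\ell(P)=\frac{(\sqrt Q-\sqrt P)^2N}{(\sqrt Q-\sqrt P)^2+N},\qquad\text{so that}\qquad S_\ell(Q-\delta)\sim\frac{\delta^2}{4Q}\quad(\delta\downarrow0). \label{eq:linear}
\end{equation}
We introduce the parameters
\begin{equation}
q_*=\frac{3+2\sqrt2}{4},\qquad \theta=\frac12+\frac{N}{8Q},\qquad \alpha=\frac{(4Q+N)^2}{16QN}.
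\end{equation}
If $Q/N\ge q_*$, then $\frac12<\theta\le2-\sqrt2$ and $\alpha\ge2$, with $\alpha=2$ only at $Q/N=q_*$. In this range we define
\begin{equation}
F(\delta)=\frac{e^{\theta}\sqrt{QN}}{\sin\pi\theta}\,\Big(4\pi\ln\frac1\delta\Big)^{\frac{1+\alpha-\theta}{2}}\Big(\frac{(1-\theta)\,\delta}{4\theta Q}\Big)^{\alpha}. \label{eq:F}
\end{equation}

\begin{theorem}\label{th:main}
As $\delta\downarrow0$, the optimal cost with a causal decoder satisfies
\begin{equation}
S(Q-\delta)\sim\Sg(Q-\delta)\sim
\begin{cases}
\delta^2/(4Q)&\text{if } Q/N\le q_*,\\[2pt]
(2/\pi)^{\alpha-\theta}\,2^{1-\alpha}F(\delta)&\text{if } Q/N>q_*.
\end{cases}
\end{equation}
\end{theorem}

For $Q/N\ge q_*$, let $A_d$ be the largest number of unit vectors in $\R^d$ whose pairwise distances are at least
\[
2(1-\theta)=1-\frac{N}{4Q}.
\]
Let $A_d'$ be the largest number when the distances must exceed this value.

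\begin{theorem}\label{th:block}
Fix $d\ge1$ and let $\delta\downarrow0$. If $Q/N\le q_*$, then $S_d(Q-\delta)\sim\delta^2/(4Q)$. If $Q/N>q_*$, then
\begin{equation}
(d/A_d)^{\alpha-1}-o(1)\;\le\;\frac{S_d(Q-\delta)}{F(\delta)}\;\le\;(d/A_d')^{\alpha-1}+o(1). \label{eq:block}
\end{equation}
In this case $S_1(Q-\delta)\sim2^{1-\alpha}F(\delta)$, since $A_1=A_1'=2$.
\end{theorem}

Both theorems are proved in Sec.~\ref{sec:lower} and \ref{sec:upper}.

For fixed $d$, the two sides of \eqref{eq:block} agree except at finitely many values of $Q/N$. Indeed, $A_d$ is bounded on this range, and $A_d'<A_d$ only if $1-N/(4Q)$ is the best possible minimum distance for $A_d$ points. The kissing number $\tau_d$ is the largest number of unit vectors with pairwise distances at least one. By compactness, $A_d=A_d'=\tau_d$ once $Q/N$ exceeds a value that depends on $d$, and then
\[
S_d(Q-\delta)\sim(d/\tau_d)^{\alpha-1}F(\delta).
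\]

\section{The Rare-Pulse Strategy}\label{sec:pulse}

Assume $Q/N\ge q_*$, and let $\varphi_Q$ be the density of $\mc N(0,Q)$. For a large threshold $t$ and a constant $\lambda>0$, we set
\begin{equation}
e_t=\frac Qt\varphi_Q(t),\qquad \eps=\lambda e_t,\qquad \kappa_*=\frac N{1-\theta},\qquad a=2t-\frac{\kappa_*}{2t},\qquad \Delta=4Q+\kappa_*=\frac{4\theta Q}{1-\theta}. \label{eq:param}
\end{equation}

The \emph{block strategy} has $\lambda=1$. Choose unit vectors $v_1,\dots,v_{A_d'}$ with pairwise distances above $2(1-\theta)$, and let
\begin{equation}
X_1^d=\begin{cases}av_b&\text{if $b$ is the only index with }\langle X_0^d,v_b\rangle>t,\\ 0&\text{if there is no such index, or more than one.}\end{cases} \label{eq:blockscheme}
\end{equation}
For $d=1$ this is the three-point strategy $X_1=a\,\mathrm{sign}(X_0)\mathbf 1\{|X_0|>t\}$.

The \emph{coded strategy} has $\lambda=\pi/2$. Fix a small $\eta>0$ and the rate $\beta=(4-\eta)\eps$. Write $X_0=W_2+X'$ as a sum of independent centered Gaussians, where $X'$ has variance $Qe^{-2\beta}$. Given $(W_2,X')$, let
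\begin{equation}
W_1=\begin{cases}\mathrm{sign}(X')&\text{with probability }\big(1+e^{-2t(|X'|-t)/Q}\big)^{-1},\\0&\text{otherwise,}\end{cases}
\qquad X_1=W_2+aW_1. \label{eq:codedscheme}
\end{equation}

\subsection*{Discussion}

The exponent has a simple explanation. Pushing a state from $t$ to $2t$ costs as much power as cancelling it, so a state slightly above $t$ is cheaper to push. This happens with probability $\eps\approx e^{-t^2/(2Q)}$, and each pulse saves $\Delta$ on average. The decoder declares a pulse beyond $2\theta t$, so that its false alarms have probability about $e^{-2\theta^2t^2/N}\approx\eps^{\alpha}$.

In the coded strategy, the soft threshold leaves the encoder some freedom. It uses this freedom to describe future states through $W_2$. Pulses of the same height then become $\pi/2$ times more frequent, with the same saving per pulse. For the example $Q=10N$ of \cite{LO21}, we get $\alpha\approx10.5$, and $S_1/S$ tends to $(\pi/2)^{\alpha-\theta}\approx91$.

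Adding a very small independent Gaussian variable to the three-point internal state gives it a density, and changes both costs arbitrarily little. Hence a density alone does not force the cost \eqref{eq:linear}. The formula of \cite[Theorem 2]{LO21} should be read as a statement about jointly Gaussian variables, as it is in \cite[Theorem 11]{LO24}.

Finally, take Witsenhausen's parameters $N=1$, $Q=\sigma^2$, and let $J(k)=\inf_P\{k^2P+S_1(P)\}$. Then $k^2\sigma^2-J(k)$ is the supremum of $k^2\delta-S_1(Q-\delta)$. Since $S_1(Q-\delta)$ is positive and nondecreasing for $\delta>0$, only small $\delta$ matter as $k\to0$. For fixed $\sigma$, Theorem~\ref{th:block} therefore gives a constant $c_\sigma>0$ such that
\[
k^2\sigma^2-J(k)\sim
\begin{cases}
\sigma^2k^4&\text{if }\sigma\le\frac{1+\sqrt2}2,\\[2pt]
c_\sigma\,k^{\frac{2\alpha}{\alpha-1}}\big(\ln\frac1k\big)^{-\frac{1+\alpha-\theta}{2(\alpha-1)}}&\text{if }\sigma>\frac{1+\sqrt2}2.
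\end{cases}
\]
For $\frac12<\sigma\le\frac{1+\sqrt2}{2}$, linear control is not optimal at small $k$ by \cite{LL26}, yet it attains the first two terms of $J(k)$.

\section{Conclusion}

We have determined the leading term of the optimal estimation cost as the power approaches $Q$, for the causal decoder and for the scalar problem. A Gaussian internal state is asymptotically optimal exactly when $Q/N\le q_*$. For larger ratios, the leading term is attained by an internal state that takes three values around a point known to the decoder. Coordination coding then gains an explicit constant factor, and revealing the past states gains nothing further at this order. The results are asymptotic, and we do not bound the speed of convergence. They leave open whether $S$ and $\Sg$ coincide at a given power $0<P<Q$.

\section{Proofs}

Unless stated otherwise, we assume $Q/N\ge q_*$, and limits are taken as $t\to\infty$ with $\lambda$ and $d$ fixed. Let $\varphi$ and $\Psi$ be the density and the upper tail of $\mc N(0,N)$. Let $\varphi_d$ be the density of $\mc N(0,N\mathbb I)$ on $\R^d$. We drop the superscript $d$ from vectors. In addition to \eqref{eq:param}, we set
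\begin{equation}
y=\frac a2+\frac Na\ln\frac1\eps,\qquad z=a-y,\qquad C_t=\frac{2\pi Nt}{\sin\pi\theta},\qquad m=C_t\varphi(y),\qquad K=\frac{\kappa_*\eps}{\theta m}.
\end{equation}
These definitions give
\begin{equation}
\varphi(y)=\eps\varphi(z),\qquad K=\frac{\kappa_*}{\theta C_t\varphi(z)},\qquad \ln\frac1\eps\sim\frac{t^2}{2Q},\qquad y\sim2\theta t,\qquad z\sim2(1-\theta)t. \label{eq:rel}
\end{equation}
We will often use the change of variable
\begin{equation}
x=t+\frac{Qs}t,\qquad \varphi_Q(x)\,dx=e_t\,e^{-s-Qs^2/(2t^2)}\,ds\le e_t\,e^{-s}\,ds. \label{eq:change}
\end{equation}

\subsection{Lower bounds for Theorems \ref{th:main} and \ref{th:block}}\label{sec:lower}

We need four lemmas, which are proved in Sec.~\ref{sec:pm}--\ref{sec:pkey}. The first evaluates $m$, which will be the estimation cost of one pulse value.

\begin{lemma}\label{lem:m}
We have $m\sim\lambda^{\theta-\alpha}F(\Delta\eps)$.
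\end{lemma}

For a decoder $g:\R^d\to\R^d$, a point $c$ and a Borel set $\mc B$, define the risks
\[
R_{\mc B}(c)=\int_{\mc B}|c-g(u)|^2\varphi_d(u-c)\,du,\qquad R(c)=R_{\R^d}(c).
\]

\begin{lemma}\label{lem:two}
Let $r=|c-c'|>0$.

(i) For every real $u$, if $R(c')\le\frac{r^2}4\Psi(u)$, then $R(c)\ge\frac{r^2}4\Psi(r-u)$.

(ii) Suppose that $r=y'+z'$ with $y'\sim2\theta t$ and $z'\sim2(1-\theta)t$. Let $\mc B$ be the ball of radius $\sqrt t$ around $c+\frac{y'}r(c'-c)$. Put $f=\varphi_d(\cdot-c)/\varphi(y')$ and $\tilde f=\varphi_d(\cdot-c')/\varphi(z')$. Then, for every decoder,
\begin{equation}
\frac{R_{\mc B}(c)}{\varphi(y')}+\frac{R(c')}{\varphi(z')}\;\ge\; r^2\int_{\mc B}\frac{f\tilde f}{f+\tilde f}\;\sim\; r^2\int_{\R^d}\frac{f\tilde f}{f+\tilde f}\;\sim\; C_t. \label{eq:two}
\end{equation}
\end{lemma}

We say that a countable family of points $(c_b)$ is \emph{$(C,\tau)$-admissible} for $g$ if two conditions hold:
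\begin{itemize}
\item every ball of radius one contains $c_b$ for at most $C$ indices $b$;
\item if $b\ne b'$ and $R(c_b),R(c_{b'})\le\tau$, then $|c_b-c_{b'}|\ge\tau$.
\end{itemize}
The next lemma splits any internal state into a discrete part and a small remainder.

\begin{lemma}\label{lem:round}
For every $\eta>0$ there are $C,\tau>0$, depending only on $\eta,d,N$, with the following property. Let $X_1$ and $g$ satisfy $\E|X_1|^2<\infty$ and $T=\E R(X_1)<\infty$. Then there is a discrete function $B$ of $X_1$ such that the points $c_b=\E[X_1|B=b]$ are $(C,\tau)$-admissible for $g$, and
\begin{equation}
\E|X_1-c_B|^2\le(1+\eta)T,\qquad \E R(c_B)\le(1+\eta)T. \label{eq:round}
\end{equation}
\end{lemma}

We charge each point the price $\kappa_b=KR(c_b)$ for its risk. The power saved by moving the state $x$ to $c_b$ rather than to $0$, less this price, is
\[
s_b(x)=2\langle x,c_b\rangle-|c_b|^2-\kappa_b.
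\]
For a fixed $\rho\in(0.9,1)$, we also define
\begin{equation}
\mu=\frac{2Q}\rho,\qquad w(x)=1+e^{4t(|x|-t)/\mu},\qquad \lambda_\rho=\int_\R\frac{e^{(2\rho-1)s}}{1+e^{2\rho s}}\,ds.
\end{equation}
As $\rho\uparrow1$, we have $\lambda_\rho\to\int_\R\frac{ds}{2\cosh s}=\frac\pi2$.

\begin{lemma}\label{lem:key}
Fix $C,\tau>0$, let $X_0\sim\mc N(0,Q\mathbb I)$, and consider either of the following cases:
\begin{align*}
&\text{(a)}\quad \lambda=1,\qquad\qquad\quad\ \ G=\E\sup_b s_b(X_0);\\
&\text{(b)}\quad \lambda=\lambda_\rho,\quad d=1,\qquad G=\mu\,\E\ln w(X_0)+\mu\ln\sum_b\E\frac{e^{s_b(X_0)/\mu}}{w(X_0)}.
\end{align*}
Then $G\le A_d\,\eps\,(4Q-N/\theta+o(1))$, uniformly over all decoders and all $(C,\tau)$-admissible families.
\end{lemma}

We now derive the lower bounds. Let $D=\E[|X_0|^2-|U_1|^2]$ be the total power saved, and let $T$ be the total estimation error. Fix $\eta>0$. We claim that for all large $t$,
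\begin{equation}
D\le2\sqrt{(1+\eta)dQT}+(1+2\eta)KT+A_d\,\eps\Big(\Delta-\frac{\kappa_*}\theta+\eta\Big). \label{eq:master}
\end{equation}
This holds with $\lambda=1$ for every design of length $d$ with finite costs. It holds with $\lambda=\lambda_\rho$ and $d=1$ for every distribution of finite power that satisfies \eqref{eq:genie}. Note that $\Delta-\kappa_*/\theta=4Q-N/\theta$.

\subsubsection{Designs of length $d$}
Apply Lemma~\ref{lem:round}. Since $\E|X_1|^2\ge\E|c_B|^2$, the Cauchy--Schwarz inequality gives
\begin{align}
D&\le2\E\langle X_0,X_1-c_B\rangle+\E\big[2\langle X_0,c_B\rangle-|c_B|^2\big]\nonumber\\
&\le2\sqrt{(1+\eta)T\,\E|X_0|^2}+(1+\eta)KT+\E s_B(X_0). \label{eq:split}
\end{align}
Lemma~\ref{lem:key}(a) now yields \eqref{eq:master}.

\subsubsection{The genie-aided bound}
We first work conditionally on a value of $W$. Let $\nu$ be the conditional law of $X_0$, and let $\gamma=\mc N(0,Q)$. For almost every value, the second moments and the relative entropy $\mathrm{KL}(\nu\|\gamma)$ are finite, the latter by \eqref{eq:genie}. Inequality \eqref{eq:split} holds conditionally, since it does not use the law of $X_0$. Also $H(B)<\infty$, by admissibility and $\E[c_B^2]<\infty$. The capacity bound for the Gaussian channel and \eqref{eq:round} give
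\[
I(U_1;Y_1|X_0)\le H(B|X_0)+I(X_1;Y_1|X_0,B)\le H(B|X_0)+\frac{(1+\eta)T}{2N}.
\]
The Gibbs variational inequality, relative to the product of $\gamma$ and counting measure, gives
\[
\E\Big[\frac{s_B(X_0)}\mu-\ln w(X_0)\Big]-\mathrm{KL}(\nu\|\gamma)+H(B|X_0)\le\ln\sum_b\int\frac{e^{s_b/\mu}}w\,d\gamma.
\]
We combine these two inequalities with Lemma~\ref{lem:key}(b). For $t$ larger than a value that does not depend on $W$,
\begin{align*}
\E s_B(X_0)\le{}&2\eps\Big(4Q-\frac N\theta+\eta\Big)+\mu\int\ln w\,d(\nu-\gamma)\\
&+\mu\big[\mathrm{KL}(\nu\|\gamma)-I(U_1;Y_1|X_0)\big]+\frac{\mu(1+\eta)T}{2N}.
\end{align*}
Insert this in \eqref{eq:split}, so that $B$ no longer appears, and average over $W$. The integral averages to zero. The bracket has nonpositive average by \eqref{eq:genie}. The square root is handled by the Cauchy--Schwarz inequality, and the last term is at most $\eta KT$ because $K\to\infty$. This proves \eqref{eq:master}.

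\subsubsection{Case $Q/N>q_*$}
Suppose that $D\ge d\delta$, and choose $t$ so that $A_d\Delta\eps=d\delta$. If $T\le A_dm$, then $\sqrt T=o(\eps)$ by Lemma~\ref{lem:m}, since $\alpha>2$. Then \eqref{eq:master} gives
\[
(1+2\eta)KT\ge A_d\,\eps\,(\kappa_*/\theta-\eta-o(1)).
\]
As $\eta$ is arbitrary, in all cases
\[
T\ge(1-o(1))A_d\,m\sim\lambda^{\theta-\alpha}A_d\,F(d\delta/A_d)\sim d\,\lambda^{\theta-\alpha}(d/A_d)^{\alpha-1}F(\delta).
\]
With $\lambda=1$, this is the lower bound in \eqref{eq:block}. With $d=1$, $\lambda=\lambda_\rho$, and then $\rho\uparrow1$, it is the lower bound on $\Sg$. Remark~\ref{rem:genie} transfers it to $S$.

\subsubsection{Case $Q/N\le q_*$}
First let $Q/N=q_*$, suppose that $D\ge d\delta$, and choose $t$ so that $\eps=\eta\delta$. The logarithm in \eqref{eq:F} has a positive exponent. Hence $m/\eps^2\to\infty$ and $K=o(1/\delta)$. If $T\le d\delta^2/(4Q)$, then $KT=o(\delta)$, and \eqref{eq:master} gives
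\[
d\delta\,(1-O(\eta))\le2\sqrt{(1+\eta)dQT}.
\]
Thus $T/d\ge(1-o(1))\delta^2/(4Q)$ in all cases.

If $Q/N<q_*$, lower the noise variance to $Q/q_*$. By data processing, this preserves \eqref{eq:genie} and cannot increase the minimum mean square error. The same lower bound therefore applies.

\subsection{Upper bounds for Theorems \ref{th:main} and \ref{th:block}}\label{sec:upper}

\subsubsection{Linear scheme}
For $Q/N\le q_*$, the upper bounds follow from \eqref{eq:linear}. We now assume $Q/N>q_*$.

\subsubsection{Block strategy}
Consider \eqref{eq:blockscheme}. For $b\ne b'$ we have $|v_b+v_{b'}|<2$. Hence the probability that two projections exceed $t$ is $O(\eps^{1+c})$ for some $c>0$. By H\"older's inequality, these events affect $D$ by $o(\eps)$. By \eqref{eq:change}, each pulse value has probability $(1+o(1))\eps$, and
\[
D=A_d'\,e_t\int_0^\infty\Big(a(2t-a)+\frac{2aQs}t\Big)e^{-s-Qs^2/(2t^2)}\,ds+o(\eps)\sim A_d'\,\Delta\eps.
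\]
Put $c_0=0$, $c_b=av_b$, and $f_b=\Pr(X_1=c_b)\,\varphi_d(\cdot-c_b)$. The conditional mean has error
\begin{equation}
T=\sum_{b<b'}|c_b-c_{b'}|^2\int\frac{f_bf_{b'}}{\sum_jf_j}\le\sum_{b<b'}|c_b-c_{b'}|^2\int\frac{f_bf_{b'}}{f_b+f_{b'}}. \label{eq:pairs}
\end{equation}
By \eqref{eq:two} and $\varphi(y)=\eps\varphi(z)$, each pair $(0,b)$ contributes $(1+o(1))m$. For a pair of pulses, we bound the integrand by $\sqrt{f_bf_{b'}}$. The contribution is then
\[
O(t^2\eps)\,e^{-a^2|v_b-v_{b'}|^2/(8N)}=o(\eps\varphi(z))=o(m),
\]
because $|v_b-v_{b'}|>2(1-\theta)$. Hence $T\le(A_d'+o(1))m$. We choose $t$ so that $A_d'\Delta\eps=(1+\eta)d\delta$, apply Lemma~\ref{lem:m}, and let $\eta\downarrow0$. This gives the upper bound in \eqref{eq:block}.

\subsubsection{Coded strategy}
Consider \eqref{eq:codedscheme}. At $|X'|=t+Qs/t$, a pulse has probability $q(s)=(1+e^{-2s})^{-1}$. The binary entropy of this probability is $\ln(1+e^{2s})-2sq(s)$. Since $q(s)e^{-s}=1/(2\cosh s)$, we have
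\[
\int_\R q(s)e^{-s}ds=\frac\pi2,\qquad \int_\R sq(s)e^{-s}ds=0,\qquad \int_\R\ln(1+e^{2s})e^{-s}ds=\pi,
\]
where the last identity follows by parts. The ratio of the density of $X'$ to $\varphi_Q$ is at most $e^\beta$, and it tends to one for fixed $s$. Dominated convergence in \eqref{eq:change} therefore gives
\[
\Pr(W_1=1)=\Pr(W_1=-1)\sim\eps,\qquad H(W_1|X')\sim4\eps,\qquad \E[2aW_1X'-a^2W_1^2]\sim2\kappa_*\eps.
\]
Since $U_1=aW_1-X'$, the power saved is
\[
D=Q(1-e^{-2\beta})+\E[2aW_1X'-a^2W_1^2]\sim2\eps(\Delta-\eta Q).
\]
Take $U_2=W_2+\E[aW_1|Y_1-W_2]$. The argument after \eqref{eq:pairs} gives $T\le(2+o(1))m$.

Rounding $(U_2-W_2)/a$ recovers $W_1$ with error probability at most $4T/a^2$. Fano's inequality then gives $H(W_1|Y_1,W_2)=O(m\ln(1/m))=o(\eps)$. Since $I(W_2;X_0)=\beta$, the left side of \eqref{eq:IC} equals
\[
H(W_1|X')-H(W_1|Y_1,W_2)-\beta=(\eta+o(1))\eps,
\]
which is positive for large $t$. Choose $t$ so that $2\eps(\Delta-\eta Q)=(1+\eta)\delta$. Then $D>\delta$ for small $\delta$, and Theorem~\ref{th:coding} gives $S(Q-\delta)\le(2+o(1))m$. Lemma~\ref{lem:m} with $\lambda=\pi/2$, followed by $\eta\downarrow0$, completes the proof.

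\subsection{Proof of Lemma \ref{lem:m}}\label{sec:pm}

Let $\Lambda=\ln(1/\eps)$. From \eqref{eq:param} we have $t^2/(2Q)=\Lambda+\ln\lambda-\frac12\ln(4\pi\Lambda)+o(1)$, and hence
\[
\frac{a^2}{8Q}=\Lambda+\ln\lambda-\frac12\ln(4\pi\Lambda)-\frac{\kappa_*}{4Q}+o(1).
\]
We expand
\[
\frac{y^2}{2N}=\frac{a^2}{8N}+\frac\Lambda2+\frac{N\Lambda^2}{2a^2}
\]
in the variable $a^2/(8Q)$ around $\Lambda$. The value there is $\alpha\Lambda$, the second derivative is $O(1/\Lambda)$, and the first derivative is
\[
\frac QN-\frac N{16Q}=\alpha-\theta=\frac{4Q\theta}{\kappa_*}.
\]
Thus $y^2/(2N)=\alpha\Lambda+(\alpha-\theta)\big(\ln\lambda-\frac12\ln(4\pi\Lambda)\big)-\theta+o(1)$. The lemma follows, since $C_t/\sqrt{2\pi N}\sim\sqrt{4\pi\Lambda QN}/\sin\pi\theta$.

\subsection{Proof of Lemma \ref{lem:two}}

(i) Consider the test that decides $c'$ when $|g(Y_1)-c|\ge r/2$. By Markov's inequality, its error probabilities under $c$ and $c'$ are at most $4R(c)/r^2$ and $4R(c')/r^2$. The likelihood ratio test with error $\Psi(u)$ under $c'$ has error $\Psi(r-u)$ under $c$. The Neyman--Pearson lemma gives the claim.

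(ii) Pointwise, $f|c-g|^2+\tilde f|c'-g|^2\ge r^2f\tilde f/(f+\tilde f)$. This gives the inequality. Write the integration variable as $c+(y'+Ns/r)(c'-c)/r+u$, with $u$ orthogonal to $c'-c$. The integral over $\R^d$, multiplied by $r^2$, becomes
\[
Nr\iint\frac{e^{-Ns^2/(2r^2)}}{e^{sy'/r}+e^{-sz'/r}}\,\varphi_{d-1}(u)\,du\,ds,
\]
where $u$ is absent if $d=1$. Every fixed $(s,u)$ eventually corresponds to a point of $\mc B$. By dominated convergence, both expressions in \eqref{eq:two} are asymptotic to
\[
2Nt\int_\R\frac{ds}{e^{\theta s}+e^{-(1-\theta)s}}=\frac{2\pi Nt}{\sin\pi\theta}.
\]

\subsection{Proof of Lemma \ref{lem:round}}

Fix a small $h>0$, and take $0<\tau<\min\{h/2,\,h^2\Psi(h/2)/64\}$. By Lemma~\ref{lem:two}(i) with $u=r/2$, two points of risk at most $\tau$ are never at a distance in $[h/4,h]$.

Choose a maximal subset of $\{R\le\tau\}$ with pairwise distances at least $h$, and extend it to a maximal such subset of $\R^d$. Its Voronoi cells are convex, and each lies within distance $h$ of its center. Let $B$ be the cell of $X_1$, with ties broken in a fixed order, and discard the cells of probability zero. Each $c_b$ lies in its closed cell, which gives the constant $C$.

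Suppose that $R(c_b)\le\tau$. By maximality, $c_b$ is within distance $h$ of a center of risk at most $\tau$, hence within distance $h/4$ of it. That center is then the center of cell $b$. Two such points with different indices are thus at least $h/2$ apart, and the family is admissible.

Let $P_b$ be the law of $X_1$ given $B=b$, and let $p_b=P_b*\varphi_d$. Put $\tilde X=\E[X_1|B,Y_1]$ and $\chi=e^{4h^2/N}-1$. On the event $B=b$,
\[
\tilde X-c_b=\int(x-c_b)\Big(\frac{\varphi_d(Y_1-x)}{p_b(Y_1)}-1\Big)dP_b(x).
\]
For $x$ in the cell, convexity of the reciprocal gives
\[
\int\frac{\varphi_d(u-x)^2}{p_b(u)}\,du\le\int e^{|x-x'|^2/N}dP_b(x')\le1+\chi.
\]
By the Cauchy--Schwarz inequality, it follows that $\E|\tilde X-c_B|^2\le\chi\,\E|X_1-c_B|^2$. Orthogonality gives
\[
\E|X_1-\tilde X|^2+\E|\tilde X-g(Y_1)|^2=T,\qquad \E|X_1-c_B|^2=\E|X_1-\tilde X|^2+\E|\tilde X-c_B|^2.
\]
Consequently,
\[
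\E|X_1-c_B|^2\le\frac T{1-\chi},\qquad \E|c_B-g(Y_1)|^2\le\Big(1+\sqrt{\frac\chi{1-\chi}}\Big)^2T.
\]
Finally, Jensen's inequality gives
\[
p_b(u)\ge\exp\int\ln\varphi_d(u-x)\,dP_b(x)\ge e^{-2h^2/N}\varphi_d(u-c_b).
\]
Hence $\E R(c_B)\le e^{2h^2/N}\E|c_B-g(Y_1)|^2$. For $h$ small enough, \eqref{eq:round} follows.

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:pkey}

Take any sequence $t\to\infty$, with a decoder and an admissible family for each $t$. It suffices to prove the bound along a subsequence. Since $4Q>N/\theta$, we may assume $G\ge0$. Put $p=4Q$ in case (a) and $p=\mu$ in case (b). In both cases $p>N/\theta$.

\subsubsection{Cheap points are far apart}
Call $c_b$ \emph{cheap} if $\kappa_b\le t^3$. By \eqref{eq:rel}, a cheap point has risk $O(t^4)\varphi(z)$. For large $t$ this is below both $\tau$ and $\frac{\tau^2}4\Psi(z-1)$. Two cheap points with different indices are therefore at a distance $r\ge\tau$. By Lemma~\ref{lem:two}(i), each of them satisfies
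\begin{equation}
R(c_b)\ge\frac{\tau^2}4\Psi(r-z+1). \label{eq:crude}
\end{equation}
Comparing with the upper bound on the risk, we get
\begin{equation}
r\ge2z-2=(4(1-\theta)-o(1))\,t>1.6\,t. \label{eq:sep}
\end{equation}

\subsubsection{Reduction to a central point and pulses}
We show that there is a cheap point, labelled $c_0$, such that $\kappa_0+|c_0|^2=O(1)$ and
\begin{equation}
G\le A_d\,\eps\,(4Q-p)-\kappa_0-\zeta|c_0|^2+\sum_{b\ne0\text{ cheap}}\Gamma_b+o(\eps), \label{eq:reduce}
\end{equation}
where $\zeta>0$ is a constant. Write
\[
r_b=|c_b-c_0|,\qquad \xi_b=2t(r_b-2t)+\kappa_b.
\]
The terms $\Gamma_b\ge0$ will have the following properties.
\begin{itemize}
\item[(G1)] The terms with $r_b>2.4\,t$ sum to $o(\eps)$.
\item[(G2)] Suppose that $r_b/(2t)\to x\in[0.8,1.2]$. If $x>1$, then $\Gamma_b=o(\eps)$. If $x\le1$, then $\Gamma_b\le\eps^{1-4x(1-x)-o(1)}$.
\item[(G3)] If $r_b/(2t)\to1$ and $\kappa_0+|c_0|^2=o(t^{-2})$, then $\Gamma_b\le(1+o(1))\,p\,\eps\,e^{-(1+o(1))\xi_b/p}$.
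\end{itemize}

\emph{Case (a).} Let the index $0$ minimize $|c_b|^2+\kappa_b$. Since $s_b(x)\le2|x|^2-\frac12(|c_b|^2+\kappa_b)$ and $G\ge0$, the minimum is at most $4dQ$. A point that is not cheap satisfies
\[
s_b(x)-s_0(x)\le\big(|x-c_0|^2+\kappa_0-t^3\big)_+,
\]
and the right side has Gaussian mean $o(\eps)$. Thus \eqref{eq:reduce} holds with $\zeta=1$ and
\[
\Gamma_b=\E\big(s_b(X_0)-s_0(X_0)\big)_+=\int\big(2r_bx-r_b^2-\kappa_b+u_b\big)_+\varphi_Q(x)\,dx,
\]
where $u_b=\kappa_0-2\langle c_0,c_b-c_0\rangle=O(r_b)$. Hence $\Gamma_b\le\exp(-r_b^2/(8Q)+O(r_b))$. With admissibility, this gives (G1). It also gives (G2), because $x^2\ge(2x-1)^2=1-4x(1-x)$ on $[0.8,1]$.

Under the hypotheses of (G3), $u_b=o(1)$. We use \eqref{eq:change} and the inequality $r(r-2t)\ge2t(r-2t)$ to get
\[
\Gamma_b\le e_t\int_\R\Big(\frac{2r_bQs}t-\xi_b+u_b\Big)_+e^{-s}ds=\frac{2r_bQ}t\,e_t\exp\Big(-\frac{t(\xi_b-u_b)}{2r_bQ}\Big).
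\]
This is (G3).

\emph{Case (b).} The sum in $G$ is $\sum_be^{-\kappa_b/\mu}\psi(c_b)$, where
\begin{equation}
\psi(c)=\E\frac{e^{(2X_0c-c^2)/\mu}}{w(X_0)}=e^{-(1-\rho)c^2/\mu}\;\E\frac1{w(X_0+\rho c)}. \label{eq:psi}
\end{equation}
The last expectation is a convolution of two even unimodal functions. It is therefore even, nonincreasing in $|c|$, and at most $\psi(0)\le1$. Dominated convergence in \eqref{eq:change} and an integration by parts give
\begin{equation}
1-\psi(0)\sim2\eps,\qquad \mu\,\E\ln w(X_0)\sim2\mu e_t\int_\R\ln(1+e^{2\rho s})e^{-s}ds=8Q\eps. \label{eq:w}
\end{equation}
Since $G\ge0$, the sum is at least $1-o(1)$. By \eqref{eq:psi} and admissibility, the points that are not cheap contribute $o(\eps)$ to it, and the points with $|c_b|>t/2$ contribute $o(1)$. By \eqref{eq:sep}, exactly one point remains. We call it $c_0$. Its term is $1-o(1)$, so that $\kappa_0+c_0^2=o(1)$.

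Now use $\ln(u+v)\le\ln u+v/u$, with $u$ the term of $c_0$, together with \eqref{eq:psi} and \eqref{eq:w}. We obtain \eqref{eq:reduce} with $\zeta=1-\rho$ and
\[
\Gamma_b=(1+o(1))\,\mu\,e^{-\kappa_b/\mu}\psi(c_b),
\]
where the factor $1+o(1)$ does not depend on $b$. For $r/t\in[1.5,2.5]$, we use $w(x)\ge1+e^{4t(x-t)/\mu}$ and \eqref{eq:change} to get
\begin{equation}
\psi(r)\le e_t\,e^{-r(r-2t)/\mu}\int_\R\frac{e^{(\rho r/t-1)s}}{1+e^{2\rho s}}\,ds. \label{eq:psibound}
\end{equation}
The integral is bounded on this range, and it tends to $\lambda_\rho$ when $r/t\to2$. Since $|c_b|=r_b+O(|c_0|)$, this gives $\Gamma_b\le\eps^{1+4\rho x(x-1)-o(1)}$, which implies (G2). With $r(r-2t)\ge2t(r-2t)$, it also gives (G3).

Finally, for $|c|\ge2.3\,t$, equation \eqref{eq:psi} gives $\psi(c)\le\psi(2.3t)\,e^{-(1-\rho)(c^2-(2.3t)^2)/\mu}$. By admissibility, the sum in (G1) is $O(\psi(2.3t))$, which is $o(\eps)$ by \eqref{eq:psibound}.

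\subsubsection{The useful pulses form a spherical code}
By \eqref{eq:sep}, only boundedly many cheap indices $b\neq0$ have $r_b\le2.4\,t$. Along a subsequence their number is constant, and $(c_b-c_0)/(2t)\to v_b$ for each of them. The limits satisfy
\[
0.8\le|v_b|\le1.2,\qquad |v_b-v_{b'}|\ge2(1-\theta)\quad(b\ne b').
\]
Suppose that some limit has norm below one, and let $x<1$ be the smallest norm. Apply \eqref{eq:crude} to $c_0$ and the corresponding point $c_b$. With \eqref{eq:rel}, this gives
\[
\kappa_0\ge\exp\Big(-\frac{r_b(r_b-2z)}{2N}-o(t^2)\Big)=\eps^{\,x-\frac{4Q}Nx(1-x)+o(1)}.
\]
Since $Q>N$ and $x<1$, this exponent is smaller than $1-4x(1-x)$. By (G1) and (G2), the sum in \eqref{eq:reduce} is then $o(\kappa_0)$. Hence $G\le A_d\,\eps\,(4Q-p+o(1))$, which proves the lemma in this case.

We may therefore assume that all $|v_b|\ge1$. The sum in \eqref{eq:reduce} is then at most $\eps^{1-o(1)}$. Since $G\ge0$, we get $\kappa_0+|c_0|^2\le\eps^{1-o(1)}$, so that (G3) applies. The indices with $|v_b|>1$ contribute $o(\eps)$, and at most $A_d$ indices have $|v_b|=1$.

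\subsubsection{Each pulse raises the risk of the central point}
Consider an index with $|v_b|=1$. Along a subsequence, $\xi_b$ converges in $[-\infty,\infty]$. If $\xi_b\to+\infty$, then $\Gamma_b=o(\eps)$ by (G3), and we discard $b$. Otherwise $\kappa_b$ and $\xi_b$ are $o(t^2)$, and we set
\[
z'=z-\frac{\kappa_b-\kappa_*}{2t},\qquad y'=r_b-z'=y+\frac{\xi_b}{2t}.
\]
These numbers satisfy the hypotheses of Lemma~\ref{lem:two}(ii) for $c=c_0$ and $c'=c_b$. Let $\mc B_b$ be the corresponding ball. By \eqref{eq:rel},
\[
\frac{\varphi(y')}{\varphi(y)}=e^{-(\theta+o(1))\xi_b/N},\qquad
\frac{\varphi(z')}{\varphi(z)}=e^{(1+o(1))(\kappa_b/\kappa_*-1)}\ge(1-o(1))\frac{\kappa_b}{\kappa_*}.
\]
The last inequality holds because $\sup_{u\ge0}ue^{-c(u-1)}=e^{c-1}/c$ tends to one as $c\to1$. It follows that
\[
\frac{R(c_b)}{\varphi(z')}=\theta C_t\,\frac{\kappa_b}{\kappa_*}\,\frac{\varphi(z)}{\varphi(z')}\le(\theta+o(1))C_t.
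\]
Inequality \eqref{eq:two} now gives
\begin{equation}
KR_{\mc B_b}(c_0)\ge(1-\theta-o(1))KC_t\varphi(y')=(1-o(1))\frac N\theta\,\eps\,e^{-(\theta+o(1))\xi_b/N}. \label{eq:price}
\end{equation}
We compare \eqref{eq:price} with (G3), recalling that $\theta/N>1/p$. If $\xi_b\to-\infty$, then $\Gamma_b-KR_{\mc B_b}(c_0)$ is eventually negative. If $\xi_b$ has a finite limit, then
\[
\frac{\Gamma_b-KR_{\mc B_b}(c_0)}\eps\le\max_{\xi\in\R}\Big\{pe^{-\xi/p}-\frac N\theta e^{-\theta\xi/N}\Big\}+o(1)=p-\frac N\theta+o(1),
\]
the maximum being attained at $\xi=0$.

The balls $\mc B_b$ have radius $\sqrt t$ and centers $c_0+2\theta tv_b+o(t)$. They are thus eventually disjoint, and $\kappa_0\ge\sum_bKR_{\mc B_b}(c_0)$. At most $A_d$ indices remain, so \eqref{eq:reduce} gives
\[
G\le A_d\,\eps\,(4Q-p)+A_d\,\eps\Big(p-\frac N\theta\Big)+o(\eps)=A_d\,\eps\Big(4Q-\frac N\theta+o(1)\Big).
\]

\end{document}
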